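# Additive Communication Cost of Coupled Constraints in Randomized Distributed Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many bits a network of agents must exchange to minimize a sum of private convex functions of $n$ shared variables under $p$ coupled constraints, each of which is also a sum of private convex functions. Existing methods pay for every constraint repeatedly. For example, a cutting-plane method uses $\tilde O(pn+n^2)$ bits. We show that the two costs can be made additive. For feasible Lipschitz problems on a known compact convex set, we give a randomized algorithm that finds an $\varepsilon$-optimal, $\varepsilon$-feasible point with high probability by computing network-wide sums of total length $\tilde O(p+n\min\{n,\varepsilon^{-2}\})$ bits. Here $\varepsilon$ is the relative accuracy and $\tilde O$ hides logarithmic factors. Neither smoothness nor Slater's condition is needed, and local computation is not counted. The algorithm runs over periodically strongly connected time-varying digraphs, with an overhead polynomial in the known network size and period. For two agents, the bound is optimal up to logarithmic factors among all randomized protocols when $p\ge n\min\{n,\varepsilon^{-2}\}$ and $\varepsilon$ is below an absolute constant.

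**Keywords** Distributed optimization · Coupled constraints · Communication complexity · Time-varying networks

## 1 Introduction

In a distributed optimization problem, the data are spread over agents who must find a common decision by exchanging messages. When links are slow or transmission is expensive, the cost of a method is governed by the number of bits that it sends.

This number is the product of an iteration count and a message length. Most work on constrained problems reduces the first factor, while every message carries one multiplier or one tracking variable per constraint. We ask whether it is necessary to communicate about every constraint so often.

We consider the following problem over $m$ agents, studied by Gong and Zhang [11]:

$$
\min_{x\in\mathcal X}\ f(x)=\sum_{i=1}^m f_i(x)\qquad\text{s.t.}\qquad h^j(x)=\sum_{i=1}^m h_i^j(x)\le 0,\quad j=1,\dots,p. \tag{DCOP}
$$

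The set $\mathcal X\subset\mathbb R^n$ is public, and only agent $i$ knows $f_i,h_i^1,\dots,h_i^p$. An affine equality is counted as two inequalities. The constraints are coupled, so in general no agent can tell by itself whether one of them holds.

### 1.1 Motivations

The following two examples show how the number of coupled constraints can far exceed the number of variables.

**Example 1** A classifier $x$ is trained on data stored at $m$ sites. Its empirical loss on each of $p$ subpopulations must stay below a prescribed level, as in Neyman–Pearson or fairness-constrained classification. Every subpopulation is spread over the sites, so every constraint is a sum of private losses. If subpopulations are defined by combinations of attributes, $p$ grows rapidly while $n$ stays fixed.

**Example 2** Several operators share a set of resources, and their total load must respect each capacity in every period and every scenario. There is one constraint for each resource, period and scenario, and each operator knows only its own contribution to it.

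### 1.2 Related Work

Li, Feng and Xie [19] and Gong and Zhang [11] proposed primal-dual methods for (DCOP) over time-varying networks, with stated rates at or near $O(1/\sqrt k)$. For separable problems with coupled constraints, $O(1/k)$ rates over time-varying networks are available under various assumptions [3, 17]. These methods exchange vectors indexed by all the coupled constraints at every iteration.

One can also run a centralized method and compute each oracle answer as a sum over the network. The table gives the resulting number of scalars to be summed, with problem constants and logarithms suppressed.

| Method | Functions | Scalars summed |
|---|---|---|
| Subgradient method [21] | Lipschitz | $(p+n)\varepsilon^{-2}$ |
| Mirror-prox [20] | smooth | $(p+n)\varepsilon^{-1}$ |
| Matrix-game method [16] | affine, on a ball | $(p+n)\varepsilon^{-2/3}$ |
| Ball acceleration [6] | Lipschitz | $p\,\varepsilon^{-2/3}+n\,\varepsilon^{-8/3}$ |
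| Cutting planes [21, 22] | Lipschitz | $pn+n^2$ |
| **This paper** | Lipschitz | $p+n\min\{n,\varepsilon^{-2}\}$ |

In every earlier row, $p$ is multiplied by a power of $n$ or of $1/\varepsilon$. The exponent $2/3$ is optimal in the oracle models of those papers [6, 18]. The accelerated method of [24] needs only $O(\varepsilon^{-1/2})$ oracle calls, but each call returns the whole Jacobian. When $p$ is small and the accuracy is moderate, the first-order bounds can be smaller than ours.

The bit complexity of convex optimization goes back to Tsitsiklis and Luo [22], who obtained $\tilde O(n^2)$ bits for two agents without functional constraints. Later work treats linear programs in which each constraint is held in full by one agent [2, 10, 23], often through Clarkson's sampling method [8]. There, finding a violated constraint is a local task. Data that are shared additively, as in (DCOP), have been studied for linear-algebra problems [15].

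This paper makes three contributions.

1. We show that coupled Lipschitz convex constraints add only polylogarithmically many bits each to the classical cost of the unconstrained problem (Theorem 4.2). To our knowledge, this is the first such bound. For $p\ge n^2$, it saves a factor $n$ over cutting planes, up to logarithms.
2. The saving does not require many more rounds. The algorithm uses $\tilde O(n)$ network-wide sums, and it runs over time-varying digraphs with finite messages and private randomness.
3. For two agents, we show that the bound is optimal up to logarithms when $p\ge n\min\{n,\varepsilon^{-2}\}$ (Theorem 5.1). We also show that testing $n$ given points for feasibility takes $\Omega(pn)$ bits. Thus the result cannot come from a cheaper implementation of an exact separation oracle.

Our algorithm is allowed to overlook violated constraints. A point at which no violation is detected enters a running average, and each constraint is sampled according to its current slack relative to its accumulated slack. An overlooked violation is then compensated by slack gained earlier. A logarithmic potential bounds the total amount of sampling.

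Several ingredients are borrowed. The sampler combines precision sampling [1, 13] with CountSketch [7]. Lazy updates of slack-based weights, and sketches that detect which weights to update, appear in interior-point methods for linear programming [5, 9]. The averaging step is related to the Frank–Wolfe method on a logarithmic barrier [25]. What is new is the amortized argument that combines these tools with cutting planes for arbitrary convex constraints.

Section 2 states the model. Section 3 constructs the algorithm, and Sect. 4 analyzes it. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

### 2.1 Notions and Notation

The norm $\|\cdot\|$ is Euclidean, $[a]_+=\max\{a,0\}$, and $\log$ is the natural logarithm. We write $f^*$ for the optimal value of (DCOP).

**Definition 2.1** (Approximate solution) A point $x\in\mathcal X$ is an *$\varepsilon$-solution* if $f(x)\le f^*+\varepsilon$ and $h^j(x)\le\varepsilon$ for all $j$.

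**Definition 2.2** (Summation) In a *summation*, every agent supplies an integer vector of a common dimension, and all agents learn the exact sum. Its *size* is the dimension times a number of bits sufficient for every entry of every partial sum.

Multiples of a publicly known unit are treated as integers.

### 2.2 Assumptions and Feasibility Problem

In communication round $t$, each agent broadcasts a message to its out-neighbors in a digraph $\mathcal G(t)$.

**Assumption 2.1** (Connectivity) The union of any $B$ consecutive graphs $\mathcal G(t)$ is strongly connected. Each agent knows $m$, $B$ and its own index.

**Assumption 2.2** (Problem data)

(a) The set $\mathcal X$ is public, compact and convex, with diameter at most a known $D>0$. Problem (DCOP) is feasible.

(b) Each local function $\varphi_i\in\{f_i,h_i^1,\dots,h_i^p\}$ is convex on $\mathcal X$. Agent $i$ can compute its value and a subgradient $\varphi_i'(x)$ at every $x\in\mathcal X$.

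(c) A known constant $V$ satisfies, for each $\varphi\in\{f,h^1,\dots,h^p\}$ and $x\in\mathcal X$,
$$
\sum_{i=1}^m|\varphi_i(x)|\le V,\qquad D\sum_{i=1}^m\|\varphi_i'(x)\|\le V .
$$

Agents have private random bits, and local computation is free. The network enters the analysis only through the following standard fact.

**Lemma 2.1** *Under Assumption 2.1, a summation of size $b$ takes at most $(m-1)B$ rounds, in which each agent broadcasts $O(m^2Bb)$ bits in total. On a known fixed strongly connected digraph, it can be done with $O(b)$ bits per link.*

*Proof* Each agent repeatedly broadcasts a table with $m$ slots containing the input vectors that it has received. Until all agents hold a given vector, the set of its holders grows in every window of $B$ rounds. This proves the first claim. On a fixed digraph, add the vectors along a spanning tree directed toward a root, and distribute the result along a spanning tree directed away from it. □

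Fix an accuracy $\varepsilon\in(0,V]$ and a failure probability $\rho\in(0,1/2]$. Define
$$
\kappa=\frac V\varepsilon,\qquad \delta=\frac\varepsilon4,\qquad P=p+1,\qquad N=\min\{n,\lceil\kappa^2\rceil\},\qquad \Lambda=\log\frac{2mnP\kappa}{\rho}.
$$

For a level $c\in[-V,V]$, put $g_i^j=h_i^j$ for $j\le p$, put $g_i^P=f_i-c/m$, and let $g^j=\sum_i g_i^j$. We will solve (DCOP) by bisection on $c$, using the feasibility problem
$$
\text{find }x\in\mathcal X\text{ such that }g^j(x)\le0,\quad j=1,\dots,P. \tag{2.1}
$$

To keep messages finite, we use the *integer slacks*
$$
\sigma_{ij}(x)=\Big\lfloor 2-\frac{m\,g_i^j(x)}{\delta}\Big\rfloor,\qquad \sigma_j(x)=\sum_{i=1}^m\sigma_{ij}(x).
$$
Since $m-mg^j(x)/\delta<\sigma_j(x)\le 2m-mg^j(x)/\delta$, we have
$$
\sigma_j(x)<0\ \Longrightarrow\ g^j(x)>\delta,\qquad\qquad g^j(x)\le 2\delta-\frac{\delta}{m}\,\sigma_j(x). \tag{2.2}
$$
Moreover,
$$
\sum_{i=1}^m|\sigma_{ij}(x)|\le 3m+\frac{2mV}{\delta}\le M:=11m\kappa. \tag{2.3}
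$$

## 3 Design of Distributed Algorithm

### 3.1 Cutting Rules

Suppose that the agents know an index $j$ with $\sigma_j(x)<0$. Each agent rounds the coordinates of its subgradient of $g_i^j$ at $x$ to the nearest multiples of $\delta/(mD\sqrt n)$. The sum $d$ of the rounded vectors is called a *cut*. It is obtained by one summation of size $O(n\Lambda)$.

The cut lies within $\delta/(2D)$ of a subgradient of $g^j$ at $x$. Hence, by (2.2),
$$
\|d\|\le 2V/D,\qquad \langle d,x-x^*\rangle\ge\delta/2\quad\text{for every solution }x^*\text{ of (2.1)}. \tag{3.1}
$$

The next lemma collects two classical bounds on the number of cuts; see [21]. Put
$$
Q=1+\big\lfloor\min\{3n\log(16\kappa),\,256\kappa^2\}\big\rfloor ,
$$
so that $Q=O(N\Lambda)$.

**Lemma 3.1** *There is a deterministic rule that selects $y^s\in\mathcal X$ from vectors $d^1,\dots,d^{s-1}$ and has the following property. If $\|d^s\|\le2V/D$ for all $s$, then no $x^*\in\mathcal X$ satisfies $\langle d^s,y^s-x^*\rangle\ge\delta/2$ for all $s=1,\dots,Q$.*

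*Proof* Put $\theta=\delta/(4V)=1/(16\kappa)$. We choose the rule according to which term attains the minimum in $Q$, and suppose that such an $x^*$ exists.

For the first term, let $C_1=\mathcal X$, let $y^s$ be the centroid of $C_s$, and set
$$
C_{s+1}=\{y\in C_s:\langle d^s,y-y^s\rangle\le0\}.
$$
Volumes are taken in the affine hull of $\mathcal X$. The existence of $x^*$ shows that $\langle d^s,\cdot\rangle$ is nonconstant on this hull. By Lemma C.1, each cut multiplies the volume by at most $1-1/e<e^{-1/3}$. On the other hand, $C_{Q+1}$ contains $x^*+\theta(\mathcal X-x^*)$, because $2V\theta=\delta/2$. Thus $\theta^n\le e^{-Q/3}$, contradicting the choice of $Q$.

For the second term, fix any $y^1\in\mathcal X$ and let $y^{s+1}$ be the projection of $y^s-\beta d^s$ onto $\mathcal X$, where $\beta=\delta D^2/(8V^2)$. Then
$$
\|y^{s+1}-x^*\|^2\le\|y^s-x^*\|^2-\beta\delta+4\beta^2V^2/D^2=\|y^s-x^*\|^2-\theta^2D^2 .
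$$
Thus $Q\theta^2\le1$, which is again a contradiction. □

Summing all $P$ slacks at every point $y^s$ would cost $\tilde O(PQ)$ bits. The rest of the construction removes the factor $Q$.

### 3.2 Sampling and Averaging

Let $T=2Q$, and let $\ell$ be the smallest integer in $\{1,2,4,8,\dots\}$ such that
$$
2^{\ell}\ge 2^7\,\ell MPT/\rho. \tag{3.2}
$$
Then $16\le\ell=O(\Lambda)$. Let $K$ be the smallest power of two such that
$$
K\ge2^{17}\big(\ell+P\ell^2/Q\big). \tag{3.3}
$$
Finally, put
$$
\gamma=4\ell,\qquad W=2^{15}K,\qquad \mathcal A=\{2^{-\ell},2^{-\ell+1},\dots,2^{\ell}\}.
$$

Suppose that $r_j=\sum_i r_{ij}$ for $j=1,\dots,P$, where agent $i$ knows $r_{ij}$. A *sketch* of $r$ uses the following mutually independent random families:

- Multipliers $t_1,\dots,t_P\in\{1,2,4,\dots,2^{2\ell}\}$. They are $\ell$-wise independent and satisfy $\Pr(t_j\ge2^a)=2^{-a}$ for $a=0,\dots,2\ell$.
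- For each $\nu=1,\dots,2\ell+1$, uniform and pairwise independent buckets $b_\nu(1),\dots,b_\nu(P)\in\{1,\dots,W\}$.
- For each such $\nu$, uniform and pairwise independent signs $\xi_\nu(1),\dots,\xi_\nu(P)\in\{-1,1\}$.

With $z_j=t_jr_j$, define
$$
Y_{\nu,b}=\sum_{j:\,b_\nu(j)=b}\xi_\nu(j)\,z_j,\qquad \hat z_j=\operatorname*{median}_{\nu}\ \xi_\nu(j)\,Y_{\nu,b_\nu(j)}. \tag{3.4}
$$
The array $Y$ is linear in $r$. It is therefore obtained by one summation, after which every agent can compute the whole vector $\hat z$.

The random families require only $O(\ell^2)$ common random bits. Indeed, the values at distinct points of a random polynomial of degree less than $a$ over a finite field are uniform and $a$-wise independent. A binary field with $2^{O(\ell)}$ elements suffices here. For $t_j$, take $2$ raised to the number of leading zeros in a uniform string of $2\ell$ bits. The agents create the common bits by summing private random $\ell$-bit integers and reducing modulo $2^\ell$.

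In Algorithm 1, agent $i$ privately stores its accumulated slacks $S_{ij}$. Their sums $S_j=\sum_iS_{ij}$ are usually unknown to the agents. The public weight $w_j$ approximates $1+[S_j]_+$ and is updated only when constraint $j$ is sampled.

---

**Algorithm 1** Distributed Cut-or-Average Algorithm

**Input:** A level $c$. Set $s=1$, $A=0$, $u=0\in\mathbb R^n$, and $S_{ij}=0$, $w_j=1$ for all $i,j$.

**For** $k=1,\dots,T$:

1. Let $x=y^s$ be the point given by Lemma 3.1. Each agent computes $r_{ij}=\gamma\,\sigma_{ij}(x)/w_j$ for all $j$.
2. Compute two independent sketches of $r$, using fresh random bits. Denote the first estimate by $\hat z'$ and the second by $\hat z$.
3. Let $\alpha$ be the largest element of $\mathcal A$ satisfying
$$
\#\{j:\alpha|\hat z'_j|\ge1/2\}\le K, \tag{3.5}
$$
and let $I=\{j:\alpha|\hat z_j|\ge1/2\}$. If no such $\alpha$ exists, or if $|I|>W$, **return** "failure".
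4. Compute $\sigma_j(x)$ for $j\in I$ by a summation.
5. *Cutting step.* If $\sigma_j(x)<0$ for some $j\in I$, compute the cut $d^s$ for the smallest such $j$. If $s=Q$, **return** "empty". Otherwise increase $s$ by one.
6. *Averaging step.* If instead $\sigma_j(x)\ge0$ for all $j\in I$, set
$$
A\leftarrow A+\alpha,\qquad u\leftarrow u+\alpha x,\qquad S_{ij}\leftarrow S_{ij}+\alpha\,\sigma_{ij}(x)\quad\text{for all }i,j.
$$
If $A\ge T$, **return** $\bar x=u/A$.
7. Compute $S_j$ for $j\in I$ by a summation. For these $j$, reset $w_j$ to the largest power of two not exceeding $1+[S_j]_+$.

If the loop ends, **return** "failure".

---

**Remark 3.1** Step 6 updates all $P$ accumulated slacks without communication. All decisions depend only on public data and exact sums, so the agents follow the same branch and return the same output. A point used in an averaging step may be infeasible. Only the final average is claimed to be nearly feasible.

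## 4 Convergence Analysis

We first record bounds that hold in every run. At the start of each iteration, and whenever step 7 is executed, we have $A<T$. By (2.3) and (3.2),
$$
1+\sum_i|S_{ij}|\le 1+MT\le2^\ell,\qquad 1\le w_j\le2^\ell. \tag{4.1}
$$
Since the slacks are integers, it follows that
$$
\sum_{i,j}|r_{ij}|\le\gamma MP\le2^\ell,\qquad r_j=0\ \text{ or }\ |r_j|\ge2^{-\ell}. \tag{4.2}
$$

For the step-size $\alpha$ selected in an iteration, define
$$
\pi_j=\min\{1,\alpha|r_j|\},\qquad \mu=\sum_j\pi_j,\qquad \mu^-=\sum_{j:\,r_j<0}\pi_j,\qquad H=\{j:\alpha t_j|r_j|\ge1\},
$$
where the $t_j$ are the multipliers of the second sketch. These multipliers are independent of the past and of the first sketch. Conditionally on both,
$$
\Pr(j\in H)\ge\pi_j/2,\qquad\text{and}\qquad \pi_j=1\ \Longrightarrow\ j\in H. \tag{4.3}
$$
The implication holds because $t_j\ge1$. If $0<\pi_j<1$, then $\pi_j\ge2^{-2\ell}$ by (4.2), and the probability equals $2^{-\lceil\log_2(1/\pi_j)\rceil}\ge\pi_j/2$.

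The first lemma says that the selected step is long, and that a sample without violations leaves little negative mass.

**Lemma 4.1** *Condition on the history before an iteration. With probability at least $1-(32\ell+32+2P)2^{-\ell}$, step 3 does not report failure and the following statements hold:*

*(a) either $\alpha=2^\ell$ or $\mu\ge K/256$;*

*(b) $H\subseteq I$;*

*(c) if $\sigma_j(x)\ge0$ for all $j\in I$, then $\mu^-\le16\ell$.*

*Proof* See Appendix A. □

The second lemma says that the same samples keep all the weights accurate.

**Lemma 4.2** *With probability at least $1-\rho/M$, the conclusions of Lemma 4.1 hold in every executed iteration, and at the start of each such iteration*
$$
\tfrac12w_j\le1+[S_j]_+\le\tfrac52w_j,\qquad j=1,\dots,P. \tag{4.4}
$$

*Proof* See Appendix B. □

**Theorem 4.1** *Under Assumption 2.2, Algorithm 1 returns "empty" only if (2.1) has no solution. With probability at least $1-\rho/M$, it returns either "empty" or a point $\bar x\in\mathcal X$ with*
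$$
g^j(\bar x)\le3\delta,\qquad j=1,\dots,P.
$$
*Every run uses $O(N\Lambda)$ summations, of total size $O\big((p+nN)\Lambda^4\big)$.*

*Proof* Every cut satisfies (3.1), regardless of the accuracy of the sketches. The claim about "empty" therefore follows from Lemma 3.1. The rest of the proof has three steps. In the first two, we work on the event of Lemma 4.2.

*Step 1: The returned average is nearly feasible.* Consider an averaging step and an index with $\sigma_j(x)<0$. Then $j\notin I$, so $j\notin H$ and $\pi_j<1$. By (4.4),
$$
\alpha|\sigma_j(x)|=\frac{w_j\pi_j}{\gamma}\le\frac{2\pi_j}{\gamma}\big(1+[S_j]_+\big)\le1+[S_j]_+. \tag{4.5}
$$
The new value of $S_j$ is thus at least $S_j-1-[S_j]_+=\min\{S_j,0\}-1$. In all other cases, $S_j$ does not decrease. By induction, $S_j\ge-T$ throughout the run.

Let $\alpha_k$ and $x^k$ denote the step-sizes and points of the averaging steps. If $\bar x$ is returned, then $A=\sum_k\alpha_k\ge T$ and $S_j=\sum_k\alpha_k\sigma_j(x^k)$. Convexity and (2.2) give $\bar x\in\mathcal X$ and
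$$
g^j(\bar x)\le\frac1A\sum_k\alpha_k\,g^j(x^k)\le2\delta-\frac{\delta S_j}{mA}\le3\delta .
$$

*Step 2: The algorithm does not fail.* Define
$$
\psi(a)=\int_0^a\frac{dv}{1+[v]_+},\qquad \Psi=\sum_{j=1}^P\psi(S_j).
$$
Thus $\psi(a)=\log(1+a)$ for $a\ge0$, and $\psi(a)=a$ for $a<0$. Initially $\Psi=0$, and cutting steps do not change $\Psi$. By (4.1),
$$
\Psi\le P\log(1+MT)<P\ell\qquad\text{as long as }A<T. \tag{4.6}
$$
The function $v\mapsto1+[v]_+$ is $1$-Lipschitz. Bounding the integrand accordingly gives
$$
\psi(a+\Delta)-\psi(a)\ge\log\Big(1+\frac{\Delta}{1+[a]_+}\Big)\qquad\text{for }\Delta>-(1+[a]_+). \tag{4.7}
$$

Consider an averaging step after which $A<T$. Then $\alpha<2^\ell$, so Lemma 4.1 gives $\mu\ge K/256$ and $\mu^-\le16\ell$. Recall that $\gamma\ge64$.

If $\sigma_j(x)\ge0$, then $\alpha\sigma_j(x)\ge w_j\pi_j/\gamma$. By (4.4) and (4.7), the change in $\psi(S_j)$ is at least
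$$
\log\Big(1+\frac{2\pi_j}{5\gamma}\Big)\ge\frac{\pi_j}{3\gamma}.
$$
If $\sigma_j(x)<0$, then (4.5) and (4.7) show that the change is at least
$$
\log\Big(1-\frac{2\pi_j}{\gamma}\Big)\ge-\frac{3\pi_j}{\gamma}.
$$
Summing over $j$ and using (3.3), we find that $\Psi$ increases by at least
$$
\frac{\mu-10\mu^-}{3\gamma}\ \ge\ \frac{K/256-160\ell}{12\ell}\ \ge\ \frac{K}{6144\,\ell}\ \ge\ \frac{P\ell}{Q}.
$$

By (4.6), there are at most $Q-1$ averaging steps that do not end the run. There are also at most $Q-1$ cutting steps that do not end it. Hence the algorithm returns a point or "empty" by iteration $2Q-1<T$.

*Step 3: Communication.* An iteration uses at most five summations.

- The random seeds have size $O(\ell^2)$.
- The two sketches have $O(W\ell)$ entries. By (4.1) and (4.2), all their partial sums are multiples of $2^{-\ell}$ with absolute value at most $2^{3\ell}$. Their size is therefore $O(K\ell^2)$.
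- Steps 4 and 7 each sum at most $W$ numbers of $O(\ell)$ bits.
- A cut has size $O(n\Lambda)$.

There are at most $2Q$ iterations, so the total size is
$$
O\big(QK\ell^2+Qn\Lambda\big)=O\big(P\ell^4+Q\ell^3+Qn\Lambda\big)=O\big((p+nN)\Lambda^4\big).
$$
This completes the proof. □

We can now state the main result.

**Theorem 4.2** *Suppose that Assumption 2.2 holds, and let $\varepsilon\in(0,V]$ and $\rho\in(0,1/2]$. There is a randomized algorithm after which, with probability at least $1-\rho$, all agents hold the same $\varepsilon$-solution of (DCOP). It communicates only through $O(N\Lambda^2)$ summations, whose total size is*
$$
O\Big(\big(p+n\min\{n,(V/\varepsilon)^2\}\big)\,\Lambda^5\Big)\quad\text{bits}. \tag{4.8}
$$
*On a known fixed strongly connected digraph, (4.8) bounds the traffic on every link. Under Assumption 2.1, the algorithm takes $O(mBN\Lambda^2)$ rounds, and each agent broadcasts at most $O(m^2B)$ times the amount (4.8).*

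*Proof* Put $c_-=-V$ and $c_+=V$. Run Algorithm 1 at level $c_+$ and store the returned point. This call cannot return "empty", because (DCOP) is feasible and $f\le V$ on $\mathcal X$.

While $c_+-c_->\delta$, run Algorithm 1 at the midpoint $c$. If it returns "empty", set $c_-=c$. If it returns a point, store that point and set $c_+=c$. If any call reports failure, stop and output a fixed point of $\mathcal X$.

There are at most $1+\lceil\log_2(8\kappa)\rceil\le M$ calls, each using fresh random bits. With probability at least $1-\rho$, all of them satisfy the conclusion of Theorem 4.1. On this event, $c_-\le f^*$ at all times, and the stored point satisfies
$$
f(\bar x)\le c_++3\delta,\qquad h^j(\bar x)\le3\delta\quad(j=1,\dots,p).
$$
At the end, $c_+\le f^*+\delta$, so $\bar x$ is an $\varepsilon$-solution.

The number of calls is $O(\Lambda)$. The communication bounds now follow from Theorem 4.1 and Lemma 2.1. □

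Up to logarithms, Theorem 4.2 handles $n^2$ coupled constraints within the classical budget for a problem with none. Beyond that number, the whole optimization costs as much as polylogarithmically many exchanges of the constraint vector.

**Remark 4.1** Convexity was used only for the sums $g^j$. The theorem therefore remains valid for nonconvex differentiable local functions, provided that $f$ and all $h^j$ are convex and the local gradients satisfy Assumption 2.2(c).

## 5 Lower Bounds

We use the standard two-party model. Two agents exchange bits, may use public randomness, and have unlimited local computation. The cost of a protocol is its worst-case transcript length. No restriction is placed on the form of the messages.

### 5.1 Solving the Problem

**Theorem 5.1** *Let $m=2$, let $\mathcal X$ be the unit ball of $\mathbb R^n$, and let $D=2$ and $\kappa=V/\varepsilon\ge128$. Suppose that a protocol gives both agents an $\varepsilon$-solution with probability at least $2/3$ on every instance satisfying Assumption 2.2. Then it uses*
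$$
\Omega(p+n\log\kappa)
$$
*bits. This holds even for convex objectives of degree at most two and affine constraints satisfying Slater's condition.*

*Proof* By scaling, assume that $V=8$, so that $\varepsilon\le1/16$.

Given $a,b\in\{0,1\}^p$, set
$$
f_1(x)=-x_1,\qquad f_2(x)=0,\qquad h_1^j(x)=a_jx_1-\tfrac12,\qquad h_2^j(x)=b_jx_1-\tfrac12 .
$$
Assumption 2.2 holds, and the origin is a Slater point. If $a$ and $b$ have disjoint supports, then $f^*=-1$ and every $\varepsilon$-solution has $x_1\ge1-\varepsilon$. Otherwise, every $\varepsilon$-solution has $x_1\le(1+\varepsilon)/2$. The protocol thus decides set disjointness, and Lemma C.3 gives the bound $\Omega(p)$.

The second term follows from a packing argument, as in [22]. The unit ball contains a set $\mathcal C$ of at least $(2\sqrt\varepsilon)^{-n}\ge\varepsilon^{-n/4}$ points with pairwise distances greater than $2\sqrt\varepsilon$. Choose $v\in\mathcal C$ uniformly, and set
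$$
f_1(x)=\|x-v\|^2,\qquad f_2=0,\qquad h_i^j=-\tfrac12 .
$$
An $\varepsilon$-solution determines $v$. Fix the random bits so that the protocol succeeds for at least two thirds of the points of $\mathcal C$. The output of agent 2 then depends only on the transcript, so there are at least $\frac23\varepsilon^{-n/4}$ transcripts. Hence the protocol uses $\Omega(n\log\kappa)$ bits. □

For two agents and $\kappa\ge128$, Theorems 4.2 and 5.1 show that the randomized communication complexity of (DCOP) is $\tilde\Theta(p)$ whenever $p\ge nN$. For fixed $\kappa\ge128$, it is $\tilde\Theta(p+n)$ for all $p$ and $n$.

### 5.2 Testing Given Points

**Proposition 5.1** *Let $m=2$, and let the $p$ coupled constraints be affine. Distinguishing the following two cases with probability at least $2/3$ requires $\Omega(pn)$ bits:*

*(a) all the coordinate vectors $e_1,\dots,e_n$ are feasible;*

*(b) one of them violates a constraint by at least $1$.*

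*This holds on the unit ball with $V=O(\sqrt n)$.*

*Proof* Give the agents matrices $a,b\in\{0,1\}^{p\times n}$ with rows $a_j,b_j$. Put $h_1^j(x)=\langle a_j,x\rangle-\frac12$ and $h_2^j(x)=\langle b_j,x\rangle-\frac12$. Then $h^j(e_s)=a_{js}+b_{js}-1$. Case (a) holds if the supports of $a$ and $b$ are disjoint, and case (b) holds otherwise. Apply Lemma C.3 to strings of length $pn$. □

Thus, for $p=n^2$ and inverse-polynomial accuracy, optimization takes $\tilde O(n^2)$ bits, while testing $n$ prescribed points takes $\Omega(n^3)$ bits.

## 6 Conclusions

We have shown that randomization makes the communication cost of coupled constraints additive. Feasible Lipschitz convex instances of (DCOP) can be solved to high accuracy with summations of total size $\tilde O(p+n^2)$. For two agents and $p\ge n^2$, this is optimal up to logarithms.

Several limitations remain. We do not prove that the term $nN$ is necessary when $p<nN$, and we do not know whether a deterministic protocol can achieve an additive bound. The result concerns communication only, and the centroid rule is computationally expensive. The constants, the logarithmic factors and the overhead on time-varying networks have not been optimized, and the algorithm has not been tested numerically.

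## A Proof of Lemma 4.1

The vector $r$ is fixed by the history and satisfies (4.2). For one sketch and any $\beta\in\mathcal A$, put
$$
\mu(\beta)=\sum_j\min\{1,\beta|r_j|\},\qquad H(\beta)=\{j:\beta|z_j|\ge1\},\qquad Z(\beta)=\sum_j\min\{1,\beta^2z_j^2\}.
$$

**(i) Concentration.** As in (4.3), $\mathbb E|H(\beta)|\ge\mu(\beta)/2$. Since $\Pr(t_j\ge y)\le1/y$ for all $y>0$, every $a\ge0$ satisfies
$$
\mathbb E\min\{1,a^2t_j^2\}\le\min\Big\{1,\int_0^1\frac{a}{\sqrt v}\,dv\Big\}\le2\min\{1,a\}.
$$
Thus $\mathbb EZ(\beta)\le2\mu(\beta)$. By Lemma C.2, for fixed $\beta$, each of the inequalities
$$
|H(\beta)|\ge\mu(\beta)/4-4\ell,\qquad Z(\beta)\le3\mu(\beta)+4\ell \tag{A.1}
$$
fails with probability at most $8\cdot2^{-\ell}$. The same is true when the indices are restricted to a fixed subset.

**(ii) Accuracy.** Fix $\beta$, and condition on multipliers for which $Z(\beta)\le49K$. We claim that
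$$
\max_j|\hat z_j-z_j|\le\frac1{8\beta} \tag{A.2}
$$
except with probability $P2^{-\ell}$.

Fix $j$ and $\nu$. The probability that another index in $H(\beta)$ shares the bucket of $j$ is at most $|H(\beta)|/W$. By pairwise independence, the error contributed by indices outside $H(\beta)$ has second moment at most $W^{-1}\sum_{j'\notin H(\beta)}z_{j'}^2$. Markov's inequality, applied to the square of this error, gives
$$
\Pr\Big(\big|\xi_\nu(j)Y_{\nu,b_\nu(j)}-z_j\big|>\frac1{8\beta}\Big)\le\frac{64Z(\beta)}{W}\le\frac18 .
$$
The median is inaccurate only if at least $\ell+1$ of the $2\ell+1$ independent estimates are inaccurate. This has probability at most $2^{2\ell+1}8^{-(\ell+1)}\le2^{-\ell}$. A union bound over $j$ proves the claim.

**(iii) The first sketch.** In this part, $z$, $\hat z$, $H(\cdot)$ and $Z(\cdot)$ refer to the first sketch.

Let $\beta_0$ be the largest element of $\mathcal A$ with $\mu(\beta_0)\le16K$. It exists because $\mu(2^{-\ell})\le1$, and it does not depend on the sketch. Note that (A.1) implies $Z(\beta_0)\le49K$. Hence, except with probability $(32\ell+16+P)2^{-\ell}$, (A.1) holds for every $\beta\in\mathcal A$ and (A.2) holds for $\beta_0$. Assume that this event occurs.

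An index counted in (3.5) for $\beta=2^{-\ell}$ has $\beta|z_j|\ge1/4$. The count is therefore at most
$$
16Z(2^{-\ell})\le16(3+4\ell)\le K .
$$
Thus $\alpha$ exists.

Next we show that $\alpha\le\beta_0$. This is clear if $\beta_0=2^\ell$. Otherwise $\mu(\beta_0)\ge\mu(2\beta_0)/2>8K$, so (A.1) gives $|H(\beta_0)|>K$. Every index in $H(\beta_0)$ has $\beta_0|\hat z_j|\ge7/8$. Hence no element of $\mathcal A$ that is at least $\beta_0$ satisfies (3.5). In both cases, $\alpha\le\beta_0$ and
$$
\mu(\alpha)\le16K. \tag{A.3}
$$

Finally, suppose that $\alpha<2^\ell$. Then $2\alpha$ violates (3.5), so more than $K$ indices have $\alpha|\hat z_j|\ge1/4$. By (A.2) and $\alpha\le\beta_0$, these indices have $\alpha|z_j|\ge1/8$. Consequently,
$$
K/64<Z(\alpha)\le3\mu(\alpha)+4\ell .
$$
Since $4\ell\le K/256$, we obtain $\mu(\alpha)\ge K/256$. This proves (a).

**(iv) The second sketch.** Condition also on a first sketch for which the event in (iii) occurs. Then $\alpha$ is fixed and satisfies (A.3). By (i) and (ii), except with probability $(16+P)2^{-\ell}$, the second sketch satisfies
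$$
Z(\alpha)\le49K,\qquad \max_j|\hat z_j-z_j|\le\frac1{8\alpha},\qquad \#\{j\in H:r_j<0\}\ge\frac{\mu^-}{4}-4\ell .
$$

The middle inequality gives $H\subseteq I$, which is (b). It also shows that every $j\in I$ has $\alpha|z_j|\ge1/4$. Hence $|I|\le16Z(\alpha)\le784K\le W$, and step 3 does not report failure.

If $I$ contains no index with negative slack, then neither does $H$. The last inequality then gives $\mu^-\le16\ell$, which is (c). Adding the failure probabilities in (iii) and (iv) completes the proof. □

## B Proof of Lemma 4.2

Write $\pi_j^k$ and $H^k$ for the quantities in iteration $k$. If the algorithm stops before selecting a step-size in that iteration, set $\pi_j^k=0$ and $H^k=\emptyset$.

Fix an index $j$ and a starting iteration $k_0$. Define $R_{k_0-1}=1$ and
$$
R_k=\prod_{a=k_0}^{k}\mathbf 1\{j\notin H^a\}\,e^{\pi_j^a/2},\qquad k\ge k_0 .
$$
By (4.3) and the inequality $(1-y)e^y\le1$, this is a nonnegative supermartingale. The maximal inequality for nonnegative supermartingales gives $\Pr(\sup_kR_k\ge e^\ell)\le e^{-\ell}$.

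Take a union bound over $j$ and $k_0$. Except with probability $PT2^{-\ell}$, every index $j$ and every interval $J$ of iterations satisfy
$$
j\notin H^k\ \text{ for all }k\in J\quad\Longrightarrow\quad\sum_{k\in J}\pi_j^k\le2\ell. \tag{B.1}
$$
By (3.2), the probability that (B.1) fails, or that a conclusion of Lemma 4.1 fails in some iteration, is at most
$$
T(32\ell+32+3P)2^{-\ell}\le67\,\ell PT\,2^{-\ell}\le\rho/M .
$$

Assume that none of these failures occurs. Fix $j$ and the start of an executed iteration. Let $\tilde S_j$ be the value of $S_j$ when $w_j$ was last set, either at initialization or in step 7. Then
$$
w_j\le1+[\tilde S_j]_+<2w_j .
$$
In each completed iteration $k$ since that time, $j$ was not in $I$. Hence $j\notin H^k$ and $\pi_j^k<1$, so $S_j$ changed by at most $w_j\pi_j^k/\gamma$ in absolute value. By (B.1),
$$
|S_j-\tilde S_j|\le\frac{2\ell\,w_j}{\gamma}=\frac{w_j}2 .
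$$
The last two displays imply (4.4). □

## C Supporting Lemmas

**Lemma C.1** ([12]) *A closed half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Lemma C.2** ([4]) *Let $\ell\ge4$ be even, and let $X$ be a sum of $\ell$-wise independent random variables with values in $[0,1]$. For every $a>0$,*
$$
\Pr\big(|X-\mathbb EX|\ge a\big)\le8\Big(\frac{\ell\,\mathbb EX+\ell^2}{a^2}\Big)^{\ell/2}.
$$
*In particular, $\Pr\big(|X-\mathbb EX|\ge\mathbb EX/2+4\ell\big)\le8\cdot2^{-\ell}$.*

**Lemma C.3** ([14]) *Suppose that two agents hold $a,b\in\{0,1\}^d$, respectively. Every randomized protocol that decides, with probability at least $2/3$ on every input, whether $a$ and $b$ have disjoint supports uses $\Omega(d)$ bits.*
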